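# A Short Proof of the Oracle Property of TriSNAR under a Sharp Rate Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

TriSNAR is a sparse estimator for network autoregressive models that penalizes lags, groups and individual parameters. We give a short proof of its oracle property in the original setting of a stable model of fixed dimension with i.i.d. innovations of finite, nonsingular covariance. Near the true parameter, the penalty is exactly a constant plus a weighted sum of norms. The criterion therefore increases along every segment that leaves the oracle estimator in this region, which gives existence, local uniqueness and sparsity at once. The rate condition printed in the original theorem is vacuous or insufficient, depending on how it is read. We replace it by a condition that is necessary and sufficient among positive, deterministic tuning sequences tending to zero. The normal limit has the original Fisher information form for regular likelihoods and a sandwich form for least squares.

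*Keywords:* Oracle Property, Network Autoregression, Nonconvex Penalty, Structured Sparsity

*JEL classification:* C13, C32, C52

## 1 Introduction

A sparse network model is interpreted through its zeros, which indicate the lags, nodes and links that have no effect on the system. The oracle property supports this interpretation: in large samples, the estimator finds the zeros and estimates the other parameters as if the zeros had been known. Trimborn, Chen and Chen (2020), henceforth TCC, introduced the three-layer estimator TriSNAR for Network AutoRegressive (NAR) models. Its oracle property, their Theorem 2, is their main theoretical result.

Two routes to such theorems are common. Fan and Li (2001) treated the Smoothly Clipped Absolute Deviation (SCAD) penalty in three stages. They located a local optimizer in a small ball, proved sparsity from the signs of partial derivatives, and expanded the penalized score to obtain normality. TCC follow this route, with a Taylor expansion at each stage, and we know of no other proof for their penalty.

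The second route starts from the oracle estimator. Kim et al. (2008) showed that it is a local optimizer for SCAD-penalized least squares, and Kwon and Kim (2012) treated likelihoods. A further argument then singles it out among the local optimizers. Fan et al. (2014) showed that the local linear approximation of Zou and Li (2008) reaches it, whereas Loh and Wainwright (2017) obtained uniqueness from a primal-dual witness construction. Huang et al. (2012) reviewed group penalties. For time series, oracle results were given by Zhu (2020) for vector autoregressions and by Chen et al. (2026) for cointegrated regressors. Much of this literature addresses the harder problem of growing dimension. Its theorems do not directly cover the TriSNAR penalty, which is not coordinate-separable and is in general discontinuous.

We take the second route and reduce it to one identity. Of the works above, Fan et al. (2014) is the closest. From it and from Kim et al. (2008) we borrow the idea of comparing the gradient at the oracle estimator with the slope of the penalty at zero. The simplification is that the TriSNAR penalty needs no approximation. On an explicit convex neighborhood of the true parameter, its three layers collapse to a constant plus a weighted sum of norms. With probability tending to one, the increase of the criterion along any segment from the oracle estimator in this neighborhood is then exactly

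$$\alpha s+\beta s^2,\qquad 0\le s\le 1,\qquad\text{with }\alpha\ge0,\ \beta>0 .$$

Hence the oracle estimator is a local minimizer, and no other point of the neighborhood is one. This replaces all three stages of the first route. It also dispenses with the subgradient conditions, the auxiliary optimization problem and the separate uniqueness argument used in versions of the second. The only probabilistic input is the classical limit theory of unpenalized least squares.

Section 2 sets out the model, Section 2.1 states the theorem, and Section 2.2 compares it with the original statement. Section 3 summarizes, and the Appendix contains all proofs.

## 2 TriSNAR and Its Oracle Property

Consider the $d$-dimensional NAR model

$$Y_t=A_0+\sum_{k=1}^pA_kY_{t-k}+\epsilon_t . \tag{1}$$

The dimension $d$, the order $p$ and the true parameters, marked by a superscript $0$, do not depend on the sample size $T$. The innovations are i.i.d. with mean zero and positive definite covariance matrix $\Sigma$. We assume that $\det(I_d-\sum_{k=1}^pA_k^0z^k)\ne0$ for $|z|\le1$ and that $Y_t$ is the stationary solution.

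Put $X_t=(1,Y_{t-1}^\top,\dots,Y_{t-p}^\top)^\top$, $A=[A_0,A_1,\dots,A_p]$ and $\theta=\operatorname{vec}(A)$. If the intercept is known to be zero, delete $A_0$ and the leading $1$. For a fixed symmetric positive definite matrix $W$, define

$$L_T(\theta)=\frac1{2T}\sum_{t=p+1}^T(Y_t-AX_t)^\top W(Y_t-AX_t). \tag{2}$$

The choice $W=I_d$ gives least squares, and $W=\Sigma^{-1}$ gives the Gaussian likelihood.

### 2.1 Estimator and Asymptotic Properties

Let $\|\cdot\|$ be the Euclidean or Frobenius norm. Each lag matrix $A_k$ is partitioned into groups $A_{k;j}$ of size $d_j$. For $j\le d$, the group is column $j$ without its diagonal entry, and group $d+1$ is the diagonal. For $d=1$, only the diagonal remains.

Let $\lambda_1,\lambda_2,\lambda_3$ be positive deterministic tuning parameters depending on $T$, and fix $b>2$. The penalty is $P_T(\theta)=\sum_{k=1}^p\pi(A_k)$, with the lag, group and individual layers

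$$
\begin{aligned}
\pi(A_k)&=\begin{cases}d^2\lambda_1\|A_k\|,&\|A_k\|\le d^2\lambda_1,\\ \sum_jq_j(A_{k;j}),&\text{otherwise},\end{cases}\\[4pt]
q_j(v)&=\begin{cases}d_j\lambda_2\|v\|,&\|v\|\le d_j\lambda_2,\\ \sum_i\rho(v_i),&\text{otherwise},\end{cases}\\[4pt]
\rho(x)&=\begin{cases}\lambda_3|x|,&|x|\le\lambda_3,\\ \dfrac{2b\lambda_3|x|-x^2-\lambda_3^2}{2(b-1)},&\lambda_3<|x|\le b\lambda_3,\\ (b+1)\lambda_3^2/2,&|x|>b\lambda_3.\end{cases}
\end{aligned}\tag{3}
$$

This is TCC's equation (3) with the sums over groups and entries written out. The criterion is $Q_T=L_T+P_T$. We call an estimator a local minimizer if it locally minimizes $Q_T$ with probability tending to one.

Let $Z$ index the zero entries of $A_1^0,\dots,A_p^0$, and let $S$ index all other coordinates, including the intercept. The pattern of zeros is arbitrary. The *oracle estimator* $\tilde\theta$ minimizes $L_T$ subject to $\theta_Z=0$. We partition $Z$ into *blocks* $B$ with weights $w_B$:

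- each zero lag matrix is a block, with $w_B=d^2\lambda_1$;
- each zero group in a nonzero lag matrix is a block, with $w_B=d_j\lambda_2$;
- each zero entry in a nonzero group is a block, with $w_B=\lambda_3$.

Our rate condition is

$$\sqrt T\,w_B\to\infty\quad\text{for every block }B. \tag{4}$$

It holds for every pattern of zeros if $\sqrt T\min(\lambda_1,\lambda_2,\lambda_3)\to\infty$.

The loss is quadratic, with gradient $\nabla L_T(\theta)=H_T(\theta-\theta^0)-z_T$, where

$$H_T=\frac1T\sum_{t=p+1}^TX_tX_t^\top\otimes W,\qquad z_T=\frac1T\sum_{t=p+1}^TX_t\otimes W\epsilon_t .$$

Write $\Gamma=E(X_tX_t^\top)$, $H=\Gamma\otimes W$ and $V=\Gamma\otimes W\Sigma W$. The following standard fact does not involve the penalty.

**Lemma 1** *Under the assumptions on model (1), $H$ and $V$ are positive definite, $H_T\xrightarrow{p}H$, and $\sqrt Tz_T\xrightarrow{d}N(0,V)$.*

Let $G$ and $F$ denote the gradient and the Hessian of $P_T$ with respect to $\theta_S$ at $\theta^0$. The proof shows that both exist and vanish for large $T$. We keep them in the statement for comparison with TCC.

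**Theorem 1** *Under the assumptions on model (1), let $\lambda_1,\lambda_2,\lambda_3\to0$ and let (4) hold. Then $\tilde\theta$ is a root-$T$ consistent strict local minimizer of $Q_T$. Every root-$T$ consistent local minimizer $\hat\theta$ equals $\tilde\theta$ with probability tending to one and has the following properties.*

1. *Sparsity:* $\Pr(\hat\theta_Z=0)\to1$.
2. *Asymptotic normality:*

$$\sqrt T\left\{(H_{SS}+F)(\hat\theta_S-\theta_S^0)+G\right\}\xrightarrow{d}N(0,V_{SS}). \tag{5}$$

### 2.2 Relation to the Original Statement

Theorem 1 gives both conclusions of TCC's Theorem 2 and the existence of the estimator to which they refer. Their Theorem 1, a rate bound for general tuning sequences, is not needed. Three points in the printed statement require care: the rate condition, the scaling and the information matrix. The next result settles the first two.

**Proposition 1** *Under the assumptions on model (1), let $\lambda_1,\lambda_2,\lambda_3\to0$. If $Q_T$ has a consistent local minimizer $\hat\theta$ with $\Pr(\hat\theta_Z=0)\to1$, then (4) holds. If $Z\neq\emptyset$, the criterion $L_T+P_T/T$ has no such local minimizer.*

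*The rate condition.* TCC assume $\lambda_1,\lambda_2,\lambda_3\to0$ and $\sqrt Tb_T\to\infty$, where $b_T$ is the largest derivative of the penalty at a nonzero parameter. If this refers to the true nonzero parameters, then $b_T=0$ for large $T$, since $G=0$. The hypothesis is then never satisfied.

If it refers to all nonzero arguments, the hypothesis is too weak. Take

$$d=2,\quad p=1,\quad A_1^0=\operatorname{diag}(1/2,0),\quad\lambda_1=T^{-1/4},\quad\lambda_2=\lambda_3=T^{-1}.$$

Then $b_T\ge4T^{-1/4}$, but every block has weight $T^{-1}$. By Proposition 1, sparsity fails.

In their equation (20), TCC use the hypothesis to make the slope of the penalty near a true zero dominate $T^{-1/2}$. Condition (4) expresses this requirement. It loses no generality, because by Proposition 1 every condition on vanishing tuning sequences that yields the conclusion implies (4).

*The scaling.* We use the scaling of TCC's proofs, where the penalty carries a factor $T$ relative to the unnormalized loss; see their equations (7) and (15). Their display (2) omits this factor and corresponds to $L_T+P_T/T$. Proposition 1 shows that the conclusion fails without it.

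*The information matrix.* For $W=\Sigma^{-1}$, both $H$ and $V$ equal the Gaussian Fisher information $\mathcal I=\Gamma\otimes\Sigma^{-1}$, and (5) is TCC's formula (5) in vector form. This includes least squares when $\Sigma=I_d$. For least squares with general $\Sigma$, the limiting covariance is $H_{SS}^{-1}V_{SS}H_{SS}^{-1}$, which need not equal $\mathcal I_{SS}^{-1}$. For the matrix $A_1^0$ above and no intercept, their ratio is $\Sigma_{11}(\Sigma^{-1})_{11}$, which exceeds one if $\Sigma_{12}\ne0$.

TCC's appendix works with an unspecified likelihood. Our argument also covers this reading.

**Proposition 2** *Let $\lambda_1,\lambda_2,\lambda_3\to0$ and let (4) hold. Replace (2) by a random function $L_T$ that is twice continuously differentiable on a fixed neighborhood of $\theta^0$. Suppose that, for positive definite matrices $H,V$ and every sequence $r_T\to0$,*

$$\sqrt T\,\nabla L_T(\theta^0)\xrightarrow{d}N(0,V),\qquad\sup_{\|\theta-\theta^0\|\le r_T}\|\nabla^2L_T(\theta)-H\|\xrightarrow{p}0. \tag{6}$$

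*Then the conclusions of Theorem 1 hold, with $\tilde\theta$ minimizing $L_T$ subject to $\theta_Z=0$ in a suitable shrinking ball around $\theta^0$.*

For a negative log-likelihood divided by $T$, (6) with $H=V$ equal to the Fisher information is the usual regularity condition. Formula (5) then again takes TCC's form.

## 3 Conclusion

In fixed dimension, the oracle property of TriSNAR follows from the exact form of the penalty near the true parameter. One identity shows that the oracle estimator is the only nearby local minimizer. The same identity shows that the tuning parameter of a layer must dominate $T^{-1/2}$ exactly when that layer has a block of zeros to remove. These results concern local minimizers of the criterion with deterministic tuning. They do not address growing dimension or the output of a particular algorithm.

## I Proof Appendix

We use the ergodic theorem and the following central limit theorem of Billingsley (1961). If $(\xi_t)$ is a real, stationary and ergodic sequence with $E\xi_t^2<\infty$ and $E(\xi_t\mid\xi_{t-1},\xi_{t-2},\dots)=0$, then $T^{-1/2}\sum_{t=1}^T\xi_t\xrightarrow{d}N(0,E\xi_1^2)$.

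### I.1 Proof of Lemma 1

By stability, $Y_t=\mu+\sum_{h\ge0}\Psi_h\epsilon_{t-h}$ with $\Psi_0=I_d$ and geometrically decaying $\Psi_h$. Thus $(X_t,\epsilon_t)$ is stationary, ergodic and square integrable, and $X_t$ depends only on innovations before time $t$. The ergodic theorem gives $H_T\to H$.

By independence of $X_t$ and $\epsilon_t$, the martingale differences $X_t\otimes W\epsilon_t$ have finite covariance $V$. Billingsley's theorem, applied to each linear combination, gives $\sqrt Tz_T\xrightarrow{d}N(0,V)$.

Finally, suppose that $v^\top X_t=v_0+\sum_{k=1}^pv_k^\top Y_{t-k}$ vanishes almost surely. If $k\ge1$ were the first index with $v_k\ne0$, then $v^\top X_t$ would be $v_k^\top\epsilon_{t-k}$ plus an independent variable. Its variance would be at least $v_k^\top\Sigma v_k>0$. Hence $v_1=\dots=v_p=0$, and then $v_0=0$. So $\Gamma$, $H$ and $V$ are positive definite. ∎

### I.2 Proof of Theorem 1

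*The penalty.* Fix $\delta>0$ such that every nonzero entry of $A_1^0,\dots,A_p^0$ has absolute value at least $2\delta$. Take $T$ so large that $\max(d^2\lambda_1,d\lambda_2,b\lambda_3)<\delta$, and consider the open convex set

$$U_T=\{\theta:\ \|\theta_S-\theta_S^0\|<\delta,\ \ \|\theta_B\|<w_B\text{ for every block }B\}.$$

On $U_T$, each truly nonzero entry exceeds $\delta$ in absolute value, and so do the norms of its group and its lag matrix. In (3), the truly nonzero lags therefore split into groups, the truly nonzero groups split into entries, and each truly nonzero entry contributes $(b+1)\lambda_3^2/2$. The remaining pieces are the blocks, and each falls under the first case of its layer. Thus, for a constant $c_T$,

$$P_T(\theta)=c_T+\sum_Bw_B\|\theta_B\|\qquad\text{on }U_T. \tag{7}$$

In particular, $F=0$ and $G=0$.

*The oracle estimator.* Put $g=\nabla L_T(\tilde\theta)$. When $H_T$ is positive definite, the normal equations $g_S=0$ give

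$$\tilde\theta_S-\theta_S^0=(H_{T,SS})^{-1}z_{T,S},\qquad g_Z=H_{T,ZS}(H_{T,SS})^{-1}z_{T,S}-z_{T,Z}. \tag{8}$$

By Lemma 1, both vectors are $O_p(T^{-1/2})$, and $\tilde\theta$ satisfies (5). With probability tending to one, $H_T$ is positive definite, $\tilde\theta\in U_T$, and, by (4), $\|g_B\|\le w_B$ for every block. We work on this event.

*The identity.* Let $\theta=\tilde\theta+u\in U_T$ with $u\ne0$. Since $L_T$ is quadratic, $g_S=0$ and $\tilde\theta_Z=0$, equation (7) gives, for $0\le s\le1$,

$$Q_T(\tilde\theta+su)-Q_T(\tilde\theta)=s\sum_B\left(w_B\|u_B\|+g_B^\top u_B\right)+\frac{s^2}2u^\top H_Tu. \tag{9}$$

Each summand is nonnegative by the Cauchy–Schwarz inequality, and $u^\top H_Tu>0$. So (9) is strictly increasing in $s$. Taking $s=1$ shows that $\tilde\theta$ is the strict minimizer of $Q_T$ on $U_T$. Letting $s\uparrow1$ shows that $\theta$ is not a local minimizer.

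By (4), every root-$T$ consistent estimator lies in $U_T$ with probability tending to one. If it is a local minimizer, it therefore equals $\tilde\theta$ with probability tending to one, and it inherits sparsity and (5). ∎

### I.3 Proof of Proposition 1

Equations (7)–(9) were derived without (4). With probability tending to one, $H_T$ is positive definite and $\hat\theta$ is a local minimizer lying in $U_T\cap\{\theta_Z=0\}$. The penalty is constant on this set, so $\hat\theta$ solves the normal equations and equals $\tilde\theta$.

Fix a block $B$. In (9), let $u_B$ be a small positive multiple of $-g_B$, and set the other coordinates of $u$ to zero. Local minimality as $s\downarrow0$ forces $\|g_B\|\le w_B$. Hence $\Pr(\|g_B\|\le w_B)\to1$.

By (8) and Lemma 1, $\sqrt Tg_Z\xrightarrow{d}N(0,MVM^\top)$, where $M=[H_{ZS}H_{SS}^{-1},\,-I]$ with the coordinates ordered as $(S,Z)$. Since $M$ has full row rank, $\sqrt Tg_B$ has a nondegenerate normal limit $\zeta$. If $\sqrt Tw_B\le C$ along a subsequence, then along that subsequence

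$$\limsup\Pr(\|g_B\|\le w_B)\le\Pr(\|\zeta\|\le C)<1,$$

which is a contradiction. This proves (4).

For $L_T+P_T/T$, the weights in (9) become $w_B/T$. The same argument then gives $w_B/\sqrt T\to\infty$, which is impossible because $w_B\to0$. ∎

### I.4 Proof of Proposition 2

Let $r_T$ be half the minimum of $T^{-1/4}$ and all the weights $w_B$. Then $r_T\to0$ and $\sqrt Tr_T\to\infty$. For large $T$, the closed ball $K_T$ of radius $r_T$ around $\theta^0$ lies in $U_T$. By (6), there is a constant $\kappa>0$ such that $\nabla^2L_T\succeq\kappa I$ on $K_T$ with probability tending to one. We work on this event.

Let $\tilde\theta$ minimize $L_T$ on $K_T\cap\{\theta_Z=0\}$. Put $h=\tilde\theta-\theta^0$, $z_T=-\nabla L_T(\theta^0)$ and $g=\nabla L_T(\tilde\theta)$. From

$$0\ge L_T(\tilde\theta)-L_T(\theta^0)\ge\frac\kappa2\|h\|^2-\|z_T\|\,\|h\|$$

we obtain $h=O_p(T^{-1/2})$. With probability tending to one, $\tilde\theta$ is therefore interior to $K_T$ and $g_S=0$. By (6), $g=Hh-z_T+o_p(T^{-1/2})$. Hence $g=O_p(T^{-1/2})$, and $\tilde\theta$ satisfies (5).

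For $\tilde\theta+u\in K_T$ with $u\neq0$, identity (9) holds with its last term replaced by

$$\int_0^s(s-v)\,u^\top\nabla^2L_T(\tilde\theta+vu)\,u\,dv .$$

This term is again strictly increasing in $s$. The proof of Theorem 1 now applies from (9) onward, with $K_T$ in place of $U_T$. ∎
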